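# Second order conditions for time-optimal bang-bang control with curved control sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order sufficient condition of Maurer and Osmolovskii for time-optimal bang-bang control is extended from polytopes to products of polytopes and smooth convex bodies of positive curvature, such as balls. The extremal is assumed to be regular: it has finitely many switchings, each transversal and confined to one factor. When a curved factor switches, its Legendre coefficient vanishes and the usual sufficient conditions for broken extremals do not apply. For $C^3$ data we prove that mere positivity of the quadratic form of one regular multiplier on the critical subspace yields a strict strong minimum, with growth $\delta^2/\log(1/\delta)$ in the $L^1$-distance $\delta$. If the multiplier is unique, this growth is equivalent to positivity, and the logarithm is sharp whenever a curved factor switches. For nonunique multipliers we give a sufficient condition that contains the theorem for polytopes. A Lie bracket condition at the switching points enters the theory. For autonomous systems with linearly independent vector fields and a unique multiplier, it decides whether a short regular broken extremal with control in a ball is optimal.

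**Key words.** time-optimal control, bang-bang control, broken extremals, control in a ball, second order conditions, Goh transformation

**AMS subject classifications.** 49K15, 49K30

## 1. Introduction

Second order sufficient conditions for bang-bang controls are well developed when the control set is a polytope; see Sarychev [15], Milyutin and Osmolovskii [11], Agrachev, Stefani, and Zezza [4], and, for a double switching, Poggiolini and Spadini [14]. Our starting point is the time-optimal result in Maurer and Osmolovskii [10, Theorem 3.3], which goes back to [11]. It assumes simple transversal switchings. The extremal is then a strict strong minimum if the maximum of a family of quadratic forms, indexed by the multipliers, is positive on a critical subspace. Broken extremals with continuously varying controls are treated in [11, 13] under a strengthened Legendre condition that holds up to the switching points. Agrachev and Motta [3] have recently treated concatenations of regular arcs governed by smooth Hamiltonians.

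These results do not cover a switching of a control with values in a ball. Such a control can jump only where the whole switching vector vanishes. There the Legendre coefficient is zero and the minimized Hamiltonian is not differentiable. The extremal flow near such points has been studied by Agrachev and Biolo [1] and by Caillau et al. [6], who found logarithmic singularities. Agrachev and Biolo [2] proved optimality of short broken extremals in particular cases, involving either two controls or an assumption on the Lie algebra of the control fields. Orieux and Caillau [12] gave sufficient conditions in terms of one-sided Jacobi fields for a class of systems with control in a disk. We know of no sufficient condition for an arbitrary number of noncommuting control fields.

In this paper the control set is a product of polytopes and $C^3$ convex bodies of positive curvature. We keep the regularity assumptions of [10], in the form of Definition 2.2, and obtain the following results.

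- Theorem 3.1 extends [10, Theorem 3.3] to these control sets. Multipliers may be nonunique or abnormal. They are required to satisfy a bracket condition (G), which is vacuous for polytopes and planar factors.
- Theorem 3.2 shows that, for $C^3$ data and one regular multiplier, positivity of the form suffices without any coercivity. For a unique multiplier, positivity is equivalent to growth of order $\delta^2/\log(1/\delta)$.
- Theorem 3.3 gives the corresponding necessary condition, including (G), when the cone of multipliers is pointed.

The quadratic form is Osmolovskii's form for broken extremals [11], and the violation function comes from [9]. We also use Goh's transformation [7], Hestenes' Legendre forms [8], and the classical logarithmic cutoff. Restricting the multipliers by a condition of Goh type follows the work of Milyutin and Dmitruk on singular arcs; see [5]. The new ingredients are an explicit extension of the form to additional jumps and an exact identity for arbitrary controls near a switching.

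Section 2 describes the problem and the extremals considered. Section 3 introduces the critical subspace and the quadratic form and states the results. The form is transformed in section 4, and the results are proved in section 5. Section 6 contains two applications.

## 2. Time-optimal problems with curved control sets

### 2.1. The problem, strong minimum, and growth

The problem is to minimize $T$ subject to
$$
\dot x=f(t,x,u)=a(t,x)+B(t,x)u,\quad x(0)=x_0,\quad x(T)=x_1,\quad u(t)\in U,\quad (t,x(t))\in\mathcal Q. \tag{2.1}
$$
The set $\mathcal Q\subset\mathbb R^{1+n}$ is open, $a,B\in C^2(\mathcal Q)$, and
$$
U=U^1\times\dots\times U^p\subset\mathbb R^{m_1}\times\dots\times\mathbb R^{m_p}=\mathbb R^m .
$$
Each $U^j$ is a compact convex polytope or an *oval*. By an oval we mean a compact convex body in $\mathbb R^{m_j}$, $m_j\ge2$, whose boundary is $C^3$ and has positive definite second fundamental form $\mathrm{II}^j$. A superscript $j$ denotes the component in $\mathbb R^{m_j}$, which we regard as a subspace of $\mathbb R^m$.

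A *process* $\mathcal T=(T,x,u)$, with measurable $u$, satisfies (2.1) except possibly for $x(T)=x_1$. It is *admissible* if this condition also holds. We fix an admissible process $\hat{\mathcal T}=(\hat T,\hat x,\hat u)$ whose control is piecewise continuous, with jumps at the points of
$$
\theta=\{t_1<\dots<t_s\}\subset(0,\hat T).
$$
The components of $[0,\hat T]\setminus\theta$ are called arcs. We prolong $\hat{\mathcal T}$ slightly beyond $\hat T$ with the constant control $\hat u(\hat T)$. For a process with $T$ near $\hat T$ put
$$
\delta=|T-\hat T|+\int_0^T|u-\hat u|\,dt,\qquad V=(T-\hat T)_++|x(T)-x_1| .
$$

**Definition 2.1.** *The process $\hat{\mathcal T}$ is a strong minimum if $T\ge\hat T$ for all admissible processes for which $|T-\hat T|$ and $\max_{[0,\min(T,\hat T)]}|x-\hat x|$ are small enough. It is a strict strong minimum if, in addition, equality forces $\mathcal T=\hat{\mathcal T}$. It has logarithmic growth if there is $c>0$ such that*
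$$
V\ge c\,\frac{\delta^2}{\log(1/\delta)}\quad\text{for all processes with sufficiently small }\delta>0. \tag{2.2}
$$

### 2.2. Multipliers

Let $H=\psi f$ and $\sigma=\psi B$, where $\psi$ is a row vector. Functions without arguments are evaluated along $\hat{\mathcal T}$. As in [10], $M_0$ is the compact set of solutions of $\dot\psi=-H_x$ such that
$$
|\psi(0)|=1,\qquad \psi_0:=-H(\hat T)\ge0,\qquad \sigma(t)\hat u(t)=\min_{v\in U}\sigma(t)v\quad\text{on }[0,\hat T]\setminus\theta .
$$
Below, $c,C>0$ are constants independent of the process and of $\psi\in M_0$.

Put $\Gamma=H_{ux}$ and $[X,Y]=Y_xX-X_xY$, and define the skew-symmetric form
$$
\Lambda(t)(v,w)=\langle\Gamma Bv,w\rangle-\langle\Gamma Bw,v\rangle=\psi[Bv,Bw],\qquad \Lambda_k=\Lambda(t_k).
$$
The functions $\sigma,\Gamma,\Lambda$ are Lipschitz, and
$$
\dot\sigma w=\psi\big((Bw)_t+[a,Bw]\big)+\Lambda(\hat u,w). \tag{2.3}
$$
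Superscripts $k\pm$ denote one-sided limits at $t_k$, and $[\,\cdot\,]^k$ denotes the jump there. With $e_k=[\hat u]^k$, formula (2.3) gives
$$
\dot\sigma^{k+}-\dot\sigma^{k-}=\Lambda_k(e_k,\cdot). \tag{2.4}
$$
Hence $D^k:=-\dot\sigma^{k\pm}e_k$ does not depend on the sign. It is nonnegative by the minimum condition.

### 2.3. Regular bang-bang controls

**Definition 2.2.** *A multiplier $\psi\in M_0$ is regular if the following hold.*

(a) *For $t\in[0,\hat T]\setminus\theta$, the point $\hat u(t)$ is the only minimizer of $\sigma(t)v$ on $U$. At $t_k$ exactly one component $\hat u^j$, $j=j(k)$, jumps, and the other components are the only minimizers in their factors. If $U^j$ is a polytope, the minimizers of $\sigma^j(t_k)$ form the segment with ends $\hat u^j(t_k\pm0)$.*

(b) *$D^k>0$ for $k=1,\dots,s$.*

**From now on we assume that a regular multiplier $\psi^*$ exists.** Its switching function is denoted by $\sigma^*$. Let $\theta_j=\{t_k:j(k)=j\}$ and $\rho_j(t)=\min\{1,\operatorname{dist}(t,\theta_j)\}$.

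Suppose that $U^j$ is an oval and $\psi\in M_0$. Then $\sigma^j(t)$ is a nonnegative multiple of the inner normal at $\hat u^j(t)$. It vanishes on $\theta_j$, where it has two different minimizers. Thus $|\sigma^j|\le C\rho_j$, while Definition 2.2 gives $|\sigma^{*j}|\ge c\rho_j$.

**Lemma 2.3.** (i) *For $\hat u^j(t)+v^j\in U^j$,*
$$
\sigma^{*j}v^j\ge c\rho_j|v^j|^2\ \text{ for an oval},\qquad \sigma^{*j}v^j\ge c\rho_j|v^j|\ \text{ for a polytope}. \tag{2.5}
$$
(ii) *The control $\hat u$ is Lipschitz on each arc. Hence so is $\dot\sigma$ for every $\psi\in M_0$.*

(iii) *Logarithmic growth implies a strict strong minimum.*

*Proof.* (i) For an oval use the positivity of the curvature. For a polytope it suffices to consider the case where $\hat u^j+v^j$ is another vertex. Then $\sigma^{*j}v^j$ is positive on the closed arc, except at an end $t_k$ where $v^j=\pm e_k$. There its derivative has modulus $D^k>0$.

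(ii) Polytope components are constant on arcs. An oval component is a $C^1$ function of $\sigma^{*j}/|\sigma^{*j}|$, so it is locally Lipschitz off $\theta_j$. Move a point $t_k\in\theta_j$ to $0$. For small $t>0$ put
$$
d(t)=\hat u^j(t)-\hat u^j(0+),\qquad g(t)=-\sigma^{*j}(t)d(t)\ge ct|d|^2 .
$$
The vector $\dot\sigma^{*j}(0+)$ is a nonzero inner normal at $\hat u^j(0+)$. Using $\sigma^{*j}\dot d=0$, (2.3), and $\Lambda(d,d)=0$, we get
$$
\dot g=-\dot\sigma^{*j}(0+)d+O(t|d|)\le-c|d|^2+Ct|d|\le C't^2 .
$$
So $d=O(t)$, and $\dot\sigma^{*j}(t)=\dot\sigma^{*j}(0+)+O(t)$. Therefore $\sigma^{*j}(t)/t$ is Lipschitz and bounded away from zero, and $\hat u^j$ is Lipschitz. The left side is symmetric.

(iii) We have $\frac d{dt}\psi^*(x-\hat x)=\sigma^*(u-\hat u)+O(|x-\hat x|)$. If $T\to\hat T$ and $x\to\hat x$ uniformly, integration and (2.5) give $\delta\to0$. An admissible process with $T\le\hat T$ has $V=0$, so (2.2) forces $\delta=0$. ∎

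### 2.4. A bracket condition at the switching points

For an oval let $S^j(t)$ be the tangent space of $\partial U^j$ at $\hat u^j(t)$. For a polytope let $S^j(t)=\{0\}$. Denote by $P^j(t)$ the orthogonal projection of $\mathbb R^m$ onto $S^j(t)$, and put
$$
S^{k\pm}=S^{j(k)}(t_k\pm0),\qquad E_k=S^{k-}\oplus\mathbb Re_k=S^{k+}\oplus\mathbb Re_k .
$$
Thus $E_k=\mathbb R^{m_{j(k)}}$ at an oval switching and $E_k=\mathbb Re_k$ at a polytope switching.

Let $n_k^\pm$ be the linear functional on $E_k$ that vanishes on $S^{k\pm}$ and equals $1$ on $e_k$. For every $\psi\in M_0$, the row $\dot\sigma^{k\pm}$ annihilates $S^{k\pm}$. Hence
$$
\dot\sigma^{k\pm}=-D^kn_k^\pm\quad\text{on }E_k. \tag{2.6}
$$
Let $M_G$ be the compact set of those $\psi\in M_0$ which satisfy
$$
\psi(t_k)[Bv,Bw]=0\qquad\text{for all }v,w\in S^{k-},\quad k=1,\dots,s. \tag{G}
$$
This condition is vacuous at $t_k$ if $\dim E_k\le2$. It is equivalent to
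$$
\Lambda_k(v,w)=D^k\big(n_k^+v\;n_k^-w-n_k^-v\;n_k^+w\big),\qquad v,w\in E_k. \tag{2.7}
$$
Indeed, by (2.4) and (2.6) the two sides always agree for $v=e_k$, and the right side vanishes on $S^{k-}\times S^{k-}$. In particular, (G) also gives $\Lambda_k=0$ on $S^{k+}\times S^{k+}$.

## 3. Critical subspace, quadratic form, and main results

### 3.1. Critical subspace

Let $\mathcal Z$ be the space of pairs $\bar z=(\bar T,y)$, where $\bar T\in\mathbb R$, the function $y:[0,\hat T]\to\mathbb R^m$ is Lipschitz on each arc, and
$$
y(0)=0,\qquad \dot y^j(t)\in S^j(t)\ \text{a.e.},\qquad [y]^k=\xi_ke_k\ \text{ with }\xi_k\in\mathbb R .
$$
Here $\bar u=\dot y$ is a tangential variation of the control, and $-\xi_k$ is the variation of $t_k$. Define $\bar x$ by
$$
\dot{\bar x}=f_x\bar x+B\bar u,\qquad [\bar x]^k=B[y]^k,\qquad \bar x(0)=0. \tag{3.1}
$$
Put $\mathcal E\bar z=\bar x(\hat T)+\dot{\hat x}(\hat T)\bar T$. The *critical subspace* is
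$$
\mathcal K=\{\bar z\in\mathcal Z:\mathcal E\bar z=0\}.
$$
For $\psi\in M_0$ we have $\sigma\bar u=0$ and $\sigma(t_k)e_k=0$, so $\psi\bar x\equiv0$. Consequently $\psi_0\bar T=0$ on $\mathcal K$. We use the weighted norm
$$
\|\bar z\|^2=\bar T^2+\int_0^{\hat T}\Big(|y|^2+\sum_j\rho_j|\dot y^j|^2\Big)dt .
$$

### 3.2. Quadratic form

Put $\mu=(H_t-H_xf)(\hat T)$, $\bar x^k_{\rm av}=\frac12(\bar x^{k-}+\bar x^{k+})$, and
$$
q(\bar u)=\sum_{U^j\text{ oval}}|\sigma^j(t)|\,\mathrm{II}^j_{\hat u^j(t)}(\bar u^j,\bar u^j).
$$
For the unit ball, $q(\bar u)=|\sigma||\bar u|^2$. The quadratic form is
$$
\begin{aligned}
\Omega(\psi,\bar z)={}&\sum_{k=1}^s\Big(D^k\xi_k^2+2\langle\Gamma\bar x^k_{\rm av},[y]^k\rangle\Big)+\mu\bar T^2\\
&+\int_0^{\hat T}\Big(\langle H_{xx}\bar x,\bar x\rangle+2\langle\Gamma\bar x,\bar u\rangle+q(\bar u)\Big)dt .
\end{aligned}\tag{3.2}
$$
It is linear in $\psi$ on the convex cone generated by $M_0$.

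### 3.3. Optimality conditions

**Theorem 3.1.** *Suppose that $M_G$ contains a regular multiplier and that, for some $c>0$,*
$$
\max_{\psi\in M_G}\Omega(\psi,\bar z)\ge c\|\bar z\|^2\qquad\forall\,\bar z\in\mathcal K. \tag{3.3}
$$
*Then $\hat{\mathcal T}$ has logarithmic growth and is a strict strong minimum.*

**Theorem 3.2.** *Let $a,B\in C^3$, and let $\psi$ be a regular multiplier.*

(a) *If $\Omega(\psi,\bar z)>0$ for all $\bar z\in\mathcal K\setminus\{0\}$, then $\hat{\mathcal T}$ has logarithmic growth and is a strict strong minimum.*

(b) *If $M_0=\{\psi\}$, this positivity is also necessary for logarithmic growth.*

(c) *If $M_0=\{\psi\}$ and some oval factor switches, there are processes with $0<\delta\to0$ and $V\le C\delta^2/\log(1/\delta)$.*

**Theorem 3.3.** *Let $\hat{\mathcal T}$ be a strong minimum that has a regular multiplier, and let $0\notin\operatorname{co}M_0$. Then $M_G\ne\emptyset$ and*
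$$
\max_{\psi\in M_G}\Omega(\psi,\bar z)\ge0\qquad\forall\,\bar z\in\mathcal K .
$$

*Remarks.*

1. If $U$ is a polytope, then $M_G=M_0$, and $\mathcal K$ and $\Omega$ are those of [10]. Since $\mathcal K$ is then finite-dimensional, (3.3) is condition (c) of [10, Theorem 3.3]. If conditions (a) and (b) there are met by different multipliers, their normalized sum is regular. So Theorem 3.1 contains that theorem for every polytope.
2. If an oval factor switches, positivity does not imply (3.3). Section 6.2 gives an example decided by Theorem 3.2 but not by Theorem 3.1.
3. The necessary condition with $M_0$ in place of $M_G$ is classical [11]. The point of Theorem 3.3 is the restriction to $M_G$.

## 4. Transformation of the quadratic form

Let $\mathcal Z^e\supset\mathcal Z$ be defined like $\mathcal Z$, but with arbitrary jumps $\eta_k=[y]^k\in E_k$. We keep (3.1) and extend (3.2) to $\mathcal Z^e$ by the substitution
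$$
D^k\xi_k^2\ \longmapsto\ D^k(n_k^-\eta_k)(n_k^+\eta_k). \tag{4.1}
$$
For fixed $\psi$ we write $\Omega(\bar z)$ for the form and $\Omega(\bar z,\bar z')$ for its polarization.

Put $|\bar z|_1=|\bar T|+\sum|\eta_k|+\|\bar u\|_{L^1}$, and define $|\bar z|_\infty$ in the same way with $\|\bar u\|_{L^\infty}$. Clearly
$$
|\Omega(\bar z,\bar z')|\le C|\bar z|_1|\bar z'|_\infty. \tag{4.2}
$$
The map $\mathcal E$ has finite rank. Hence any $\bar z$ in $\mathcal Z$, or in $\mathcal Z^e$, can be moved into $\ker\mathcal E$ by adding an element $\bar z'$ of the same space with $|\bar z'|_\infty\le C|\mathcal E\bar z|$. We call this an *endpoint correction*.

### 4.1. Variations on a logarithmic time scale

Let $t_k$ be an oval switching, $j=j(k)$, and let $\gamma:[0,1]\to S^{k-}$ be Lipschitz with $\gamma(0)=0$. For $\varepsilon^2<t_k-t<\varepsilon$ put
$$
\gamma^\varepsilon(t)=\gamma\Big(\frac{\log(t_k-t)}{\log\varepsilon}-1\Big),\qquad \bar u^\varepsilon(t)=P^j(t)\dot\gamma^\varepsilon(t), \tag{4.3}
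$$
and let $\bar u^\varepsilon=0$ elsewhere. We have $|\bar u^\varepsilon|\le C/(\rho_j\log(1/\varepsilon))$, and $P^j$ is Lipschitz on arcs. Therefore
$$
\|\bar u^\varepsilon\|_{L^1}\le C,\qquad \int\rho_j|\bar u^\varepsilon|^2dt\le\frac C{\log(1/\varepsilon)},\qquad \int_0^t\bar u^\varepsilon=\gamma^\varepsilon(t)+O(\varepsilon), \tag{4.4}
$$
the last relation holding on the interval in (4.3).

**Lemma 4.1.** *Let $\bar z\in\mathcal K$. For each oval switching let $\gamma_k$ be a Lipschitz loop in $S^{k-}$ based at $0$. Then there are $\bar z_\varepsilon\in\mathcal K$ such that, uniformly on $M_0$,*
$$
\Omega(\psi,\bar z_\varepsilon)\to\Omega(\psi,\bar z)+\sum_k\oint\Lambda_k(\gamma_k,d\gamma_k). \tag{4.5}
$$
*The sums in (4.5) form a linear space of functionals of $\psi$, whose common zeros are described by* (G). *In particular, $\Omega(\psi,\cdot)\ge0$ on $\mathcal K$ implies $\psi\in M_G$.*

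*Proof.* Let $\bar z^\varepsilon\in\mathcal Z$ have $\bar T=0$, no jumps, and as control variation the sum of the functions (4.3). Then $\bar x^\varepsilon=B(t_k)\gamma_k^\varepsilon+O(\varepsilon)$ on the $k$th interval, and $\bar x^\varepsilon=O(\varepsilon)$ elsewhere. By (4.4),
$$
\Omega(\bar z^\varepsilon)\to\sum_k2\oint\langle(\Gamma B)(t_k)\gamma_k,d\gamma_k\rangle=\sum_k\oint\Lambda_k(\gamma_k,d\gamma_k).
$$
Moreover $\Omega(\bar z,\bar z^\varepsilon)=O(\varepsilon)$. Indeed, on each of these intervals $\Gamma\bar x$ is Lipschitz, $\int\bar u^\varepsilon=O(\varepsilon)$, and $|\sigma^{j(k)}|\le C\varepsilon$. An endpoint correction of $\bar z+\bar z^\varepsilon$ changes the form by $O(\varepsilon)$, by (4.2). This proves (4.5).

Loops can be concatenated, reversed, and dilated, so the functionals form a linear space. The parallelogram spanned by $v,w$ gives $2\Lambda_k(v,w)$. The remaining assertions follow. ∎

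### 4.2. Completion of the critical subspace

Let $\mathcal H$ be the Hilbert space of pairs $(\bar T,y)$ with $y(0)=0$ and $\|\bar z\|<\infty$ such that:

- for a polytope, $y^j$ is a step function with jumps in $\mathbb Re_k$ at the points $t_k\in\theta_j$;
- for an oval, $y^j$ is locally absolutely continuous on $[0,\hat T]\setminus\theta_j$, with $\dot y^j\in S^j$ a.e.

The Cauchy–Schwarz inequality gives
$$
|y^j(t)|\le C\|\bar z\|\big(1+\log(1/\rho_j(t))\big)^{1/2}. \tag{4.6}
$$
Together with the Arzelà–Ascoli theorem, this shows that $\bar z\mapsto y$ is compact from $\mathcal H$ into $L^2$.

Following Goh, write $\bar x=By+\chi$. Then $\chi$ is continuous and
$$
\dot\chi=f_x\chi+(f_xB-\dot B)y,\qquad\chi(0)=0. \tag{4.7}
$$
These formulas extend $\mathcal E$ continuously to $\mathcal H$. Denote its kernel in $\mathcal H$ by $\overline{\mathcal K}$.

**Lemma 4.2.** *The space $\mathcal Z$ is dense in $\mathcal H$, and $\mathcal K$ is dense in $\overline{\mathcal K}$.*

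*Proof.* For each oval, replace $\dot y^j$ by zero where its modulus exceeds a large number. Keep the value of $y^j$ at one point of each component of $[0,\hat T]\setminus\theta_j$, using $t=0$ in the first. This shows that $\mathcal Z^e$ is dense.

Next apply (4.3) to the straight path from $0$ to $\tau\in S^{k-}$. Take the primitive of $\bar u^\varepsilon$ for $t<t_k$ and zero for $t>t_k$. This element of $\mathcal Z^e$ depends linearly on $\tau$, has norm $o(1)|\tau|$, and has jump $-\tau+O(\varepsilon|\tau|)$. Since $E_k=S^{k-}\oplus\mathbb Re_k$, adding such elements moves any given jump into $\mathbb Re_k$. So $\mathcal Z$ is dense. An endpoint correction gives the second assertion. ∎

### 4.3. Goh transformation

Fix $r\in(0,1)$ smaller than one third of the length of every arc. If $|t-t_k|<r$ for an oval switching $t_k$, put $h=(I-P^{j(k)})y$. Put $h=y$ elsewhere. Write $\rho\dot y=(\rho_j\dot y^j)_j$ and
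$$
\langle\!\langle\bar z\rangle\!\rangle=|\bar T|+\|y\|_{L^1}+\sup|h| .
$$
Between its finitely many jumps, $h$ satisfies
$$
|\dot h|\le C(|y|+|\rho\dot y|), \tag{4.8}
$$
because $(I-P^j)\dot y^j=0$. Hence $\langle\!\langle\cdot\rangle\!\rangle$ tends to zero along weakly null sequences of $\mathcal H$. Also $|\mathcal E\bar z|\le C\langle\!\langle\bar z\rangle\!\rangle$.

**Proposition 4.3.** *For $\psi\in M_G$, the form $\Omega$ extends continuously from $\mathcal Z^e$ to $\mathcal H$, and*
$$
\Big|\Omega(\bar z,\bar z')-\int q(\dot y,\dot y')\,dt\Big|\le C\langle\!\langle\bar z\rangle\!\rangle\langle\!\langle\bar z'\rangle\!\rangle+C\int\big(|y||y'|+|y||\rho\dot y'|+|y'||\rho\dot y|\big)dt. \tag{4.9}
$$

*Proof.* It suffices to prove (4.9) on $\mathcal Z^e$. Call a quadratic term *harmless* if its polarization is bounded by the right side of (4.9).

By (4.7), $|\chi|\le C\|y\|_{L^1}$ and $|\dot\chi|\le C(|y|+\|y\|_{L^1})$. So the terms with $H_{xx}$ and $\mu$ are harmless. Let $\Sigma$ be the symmetric part of $\Gamma B$. Integration by parts turns the terms of (3.2) that contain $\Gamma$ into
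$$
\big(2\langle\Gamma\chi,y\rangle+\langle\Sigma y,y\rangle\big)(\hat T)-\int\big(2\langle(\Gamma\chi)^{\cdot},y\rangle+\langle\dot\Sigma y,y\rangle\big)dt+\int\Lambda(y,\dot y)\,dt+\sum_k\Lambda_k(y^{k-},y^{k+}).
$$
The first two expressions are harmless. So are the jump terms at polytope switchings, and the last integral outside the $r$-neighborhoods of the oval switchings.

In such a neighborhood put $j=j(k)$ and $g=P^jy$, so that $y=g+h$. Then
$$
\Lambda(y,\dot y)=\frac d{dt}\Lambda(h,g)+\Lambda(g,\dot y^j)+\Lambda(g,\dot P^jy)+\Lambda(y+g,\dot h)-\dot\Lambda(h,g).
$$
By (G), the restriction of $\Lambda(t)$ to $S^j(t)$ is $O(\rho_j)$. With (4.8), all terms on the right except the first have harmless integrals. The first gives harmless boundary terms at $t_k\pm r$.

Omitting the index $k$, what remains at $t_k$ is
$$
b=\Lambda(h^-,g^-)-\Lambda(h^+,g^+)+\Lambda(y^-,y^+)+D(n^-\eta)(n^+\eta),\qquad\eta=y^+-y^- .
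$$
Adding $\tau\in S^{k-}$ to $g^-$ changes $b$ by
$$
\Lambda(\tau,\eta)+\Lambda(\tau,g^-)-D(n^-\eta)(n^+\tau).
$$
Adding $\tau\in S^{k+}$ to $g^+$ changes it by
$$
-\Lambda(\eta,\tau)+\Lambda(g^+,\tau)+D(n^-\tau)(n^+\eta).
$$
Both expressions vanish by (2.7). Thus $b$ is a quadratic form of $(h^-,h^+)$ alone and is harmless. ∎

### 4.4. The null space

**Proposition 4.4.** *Let $\psi\in M_G$ be regular, and let $\Omega\ge0$ on $\overline{\mathcal K}$. Then $\mathcal N=\{\bar z\in\overline{\mathcal K}:\Omega(\bar z)=0\}$ is a finite-dimensional subspace of $\mathcal Z^e$, and*
$$
\Omega(\bar z)\ge c\operatorname{dist}(\bar z,\mathcal N)^2\qquad\forall\,\bar z\in\overline{\mathcal K}.
$$

*Proof.* The form $\int q+\bar T^2+\int|y|^2$ is equivalent to $\|\bar z\|^2$. By (4.9), it differs from $\Omega$ by a weakly continuous form. The nonnegative operator representing $\Omega$ on $\overline{\mathcal K}$ is therefore Fredholm. This gives everything except the inclusion $\mathcal N\subset\mathcal Z^e$.

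Let $\bar z\in\mathcal N$. The functional $\Omega(\bar z,\cdot)$ vanishes on $\ker\mathcal E$, so $|\Omega(\bar z,\bar z')|\le C\langle\!\langle\bar z'\rangle\!\rangle$ on $\mathcal H$. Put $F=|y|+|\rho\dot y|\in L^2$. Fix an oval $U^j$ and a bounded function $\varphi(t)\in S^j(t)$. We test (4.9) with elements $(0,y')$ such that $\dot y'=\varphi$.

If $\varphi$ is supported in $(t_k-r,t_k)$ with $t_k\in\theta_j$, take $y'=\int_{t_k-r}^t\varphi$ on this interval and $y'=0$ elsewhere. Let $\bar F(t)$ be the mean value of $F$ between $t$ and $t_k$. Since $\dot h'=-\dot P^jy'$, we have
$$
\langle\!\langle\bar z'\rangle\!\rangle\le C\int\rho_j|\varphi|,\qquad \int F|y'|\le\int\rho_j\bar F|\varphi| .
$$
The interval $(t_k,t_k+r)$ is treated symmetrically. If $\varphi$ is supported in $\{\rho_j\ge r\}$, take $y'=\int_0^t\varphi$ and set $\bar F=0$ on that set. In all cases,
$$
\Big|\int q(\dot y,\varphi)\Big|\le C\int\rho_j(1+|y|+\bar F)|\varphi| .
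$$
As $\varphi$ is arbitrary and $\psi$ is regular,
$$
|\dot y^j|\le C(1+|y|+\bar F)\quad\text{a.e.} \tag{4.10}
$$
Since $\bar F\le C\rho_j^{-1/2}$, this shows that $\dot y\in L^1$, so $y$ is bounded. Then (4.10) shows that $F$ is bounded, and finally that $\dot y$ is bounded. ∎

## 5. Proofs of the optimality conditions

### 5.1. Expansion of the Lagrange function

For a process with small $\delta$ put $v=u-\hat u$, $\Delta x=x-\hat x$, $\bar T=T-\hat T$, and
$$
L=\psi(\hat T)(x(T)-x_1)+\psi_0\bar T .
$$
Then $L\le CV$, and Gronwall's inequality gives $\Delta x=O(\delta)$. We claim that
$$
L=\int_0^T\Big(\sigma v+\langle\Gamma\Delta x,v\rangle+\tfrac12\langle H_{xx}\Delta x,\Delta x\rangle\Big)dt+\tfrac12\mu\bar T^2+O\Big(\delta^3+|\bar T|V+\varpi(\delta)\!\int_0^T\!|\Delta x|^2dt\Big). \tag{5.1}
$$
Here $\varpi(\delta)\to0$, and $\varpi(\delta)=\delta$ for $C^3$ data.

Indeed,
$$
\tfrac d{dt}(\psi\Delta x)=H(t,x,\hat u,\psi)-H-H_x\Delta x+\psi B(t,x)v ,
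$$
so the integral in (5.1) equals $\psi(T)\Delta x(T)$ up to the stated error. By normality of $\sigma(\hat T)$ to the ovals, $\sigma(\hat T)(\hat u(t)-\hat u(\hat T))=O(|t-\hat T|^2)$. Taylor expansion at $\hat T$ therefore gives
$$
L=\psi(T)\Delta x(T)+H_x\Delta x(T)\bar T+\tfrac12(H_t+H_xf)\bar T^2+O(\delta^3).
$$
Inserting $\Delta x(T)=-f\bar T+O(V+\delta^2)$ proves (5.1).

For small $R>0$ define two seminorms on $\mathcal H$:
$$
\begin{aligned}
N_R(\bar z)&=|\bar T|+\int_{\operatorname{dist}(t,\theta)>R}|\dot y|\,dt+\sum_k|y(t_k+R)-y(t_k-R)|,\\
J_R(\bar z)&=\sum_k\operatorname{dist}\big(y(t_k+R)-y(t_k-R),\,\mathbb Re_k\big).
\end{aligned}
$$
By (4.6) and the Cauchy–Schwarz inequality,
$$
J_R(\bar z)\le N_R(\bar z)\le C\sqrt{\log(1/R)}\,\|\bar z\|. \tag{5.2}
$$

**Proposition 5.1.** *Consider a process with $V\le\delta^2$ and small $\delta>0$. Put $R=\delta^{3/4}$ and $\ell=\log(1/\delta)$. There exist $\bar z\in\mathcal Z^e\cap\overline{\mathcal K}$ with $\|\bar z\|\le C\delta$, and numbers $A_k\ge0$ with sum $A$, such that*
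$$
\tfrac12\Omega(\psi,\bar z)+\sum_kD^kA_k\le C\big(V+\delta^{17/8}+\varpi(\delta)\|\bar z\|^2\big)\qquad\forall\,\psi\in M_G, \tag{5.3}
$$
$$
\delta\le C\big(N_R(\bar z)+\sqrt{\ell A}\big),\qquad J_R(\bar z)\le C\big(\sqrt{\ell A}+\delta^{9/8}\big). \tag{5.4}
$$

*Proof.* For $t>\hat T$ we have $\sigma(t)v=\sigma(\hat T)v+O(\delta|v|)$. Applying (5.1) to $\psi^*$ thus gives
$$
\sum_j\int_0^T\sigma^{*j}(\min(t,\hat T))\,v^j\,dt\le C\delta^2, \tag{5.5}
$$
with nonnegative integrands. Split $[0,T]$ into the intervals $I_k=[t_k-R,t_k+R]$, the terminal interval $[\hat T-R,T]$, and the remaining set $I_0$.

*Step 1: away from the switchings.* On $I_0$ put $\bar u^j=P^jv^j$ where $|v^j|\le\delta^{1/8}$, and $\bar u^j=0$ otherwise. Outside $I_0$ put $\bar u=0$. For an oval, the normal component of $v^j$ has modulus $\sigma^{*j}v^j/|\sigma^{*j}|$. Hence (2.5) and (5.5) give
$$
\int_{I_0}|v-\bar u|\le C\delta^{-1/8}R^{-1}\delta^2=C\delta^{9/8},\qquad\sum_j\int\rho_j|\bar u^j|^2\le C\delta^2 .
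$$
The boundaries of the ovals are $C^3$, so $\sigma v\ge\frac12(1-C\delta^{1/8})q(\bar u)$. Therefore
$$
\int_{I_0}\sigma v\ge\tfrac12\int q(\bar u)-C\delta^{17/8}. \tag{5.6}
$$
On the terminal interval, (2.5) and (5.5) give $\int|v|\le C\sqrt R\,\delta=C\delta^{11/8}$. The integral of $\sigma v$ over it is thus at least $-C\delta^{19/8}$.

*Step 2: near a switching.* Fix $k$, move $t_k$ to $0$, and put $j=j(k)$, $u^\pm=\hat u^j(0\pm)$. For $i\ne j$ we again have $\int_{I_k}|v^i|\le C\delta^{11/8}$.

If $U^j$ is an oval, let $w=u^j$. If it is a polytope, let $w$ be the point of the edge $[u^-,u^+]$ nearest to $u^j$. With $\pm$ denoting the sign of $t$, put
$$
\tilde v=w-u^\pm\in E_k,\qquad Y(t)=\int_{-R}^t\tilde v,\qquad\eta_k=Y(R).
$$
For an oval, $|v^j-\tilde v|\le C|t|$. For a polytope, Definition 2.2(a) gives
$$
|v^j-\tilde v|\le C\sigma^{*j}(0)v^j\le C\big(\sigma^{*j}(t)v^j+R|v^j|\big).
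$$
In both cases $\int_{I_k}|v^j-\tilde v|\le C\delta^{3/2}$.

We have $\sigma^iv^i\ge0$ for $i\neq j$, as well as $\sigma^j(0)v^j\ge0$ and $\sigma(t)=\sigma(0)+t\dot\sigma^{k\pm}+O(t^2)$. By (2.6),
$$
\int_{I_k}\sigma v\ge-D^k\int_{-R}^Rt\,n_k^\pm\tilde v\,dt-C\delta^{9/4}. \tag{5.7}
$$

The data $\bar T,\bar u,\eta_k$ define $\bar z\in\mathcal Z^e$ with $|\bar z|_1+\|\bar z\|\le C\delta$. Since $\Delta\dot x=f_x\Delta x+Bv+O(\delta^2+\delta|v|)$, the preceding $L^1$ estimates yield
$$
\Delta x=\bar x+O(\delta^{9/8})\ \text{ on }I_0,\qquad\Delta x=\bar x^{k-}+B(t_k)Y+O(\delta^{9/8})\ \text{ on }I_k, \tag{5.8}
$$
and $\mathcal E\bar z=O(\delta^{9/8})$. In particular,
$$
\int_{I_k}\langle\Gamma\Delta x,v\rangle=\langle\Gamma\bar x^k_{\rm av},\eta_k\rangle+\tfrac12\int_{-R}^R\Lambda_k(Y,\dot Y)\,dt+O(\delta^{17/8}). \tag{5.9}
$$

*Step 3: an exact identity.* Put $\beta=n_k^-(w-u^-)$ and $\alpha=n_k^+(u^+-w)$. For an oval, $n_k^-$ and $-n_k^+$ are inner normals at $u^-$ and $u^+$. For an edge, $w=u^-+\beta e_k$ and $\alpha=1-\beta$. In both cases
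$$
\beta\ge c|w-u^-|^2,\qquad\alpha\ge c|w-u^+|^2,\qquad\alpha+\beta\ge c. \tag{5.10}
$$
Define
$$
A_k=\iint_{-R<t'<t<R}\beta(t')\alpha(t)\,dt'\,dt\ \ge0 .
$$
Let $Y_\pm=n_k^\pm Y$. Then $\beta=\dot Y_-+\mathbf 1_{t>0}$ and $\alpha=\mathbf 1_{t<0}-\dot Y_+$. Hence
$$
A_k=\int_{-R}^R\big(Y_-+\max(t,0)\big)\big(\mathbf 1_{t<0}-\dot Y_+\big)dt=-\int_{-R}^Rt\,n_k^\pm\tilde v\,dt-\int_{-R}^RY_-\dot Y_+\,dt .
$$
For $\psi\in M_G$, formula (2.7) reads $\Lambda_k(Y,\dot Y)=D^k(Y_+\dot Y_--Y_-\dot Y_+)$. Consequently
$$
-D^k\int_{-R}^Rt\,n_k^\pm\tilde v\,dt+\tfrac12\int_{-R}^R\Lambda_k(Y,\dot Y)\,dt=\tfrac12D^k(n_k^-\eta_k)(n_k^+\eta_k)+D^kA_k. \tag{5.11}
$$
Now insert (5.6)–(5.9) and (5.11) into (5.1). The complement of $I_0$ contributes $O(R\delta^2)$ to the terms with $H_{xx}$, and $\int|\Delta x|^2\le C(\|\bar z\|^2+\delta^{9/4})$. This gives (5.3).

*Step 4: the information contained in $A_k$.* Choose $\tau\in[-R,R]$ with $\int_{-R}^\tau\beta=\int_\tau^R\alpha$. For $t'<\tau$,
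$$
\int_{t'}^R\alpha\ge\int_{t'}^\tau(\alpha+\beta)\ge c(\tau-t').
$$
Likewise $\int_{-R}^t\beta\ge c(t-\tau)$ for $t>\tau$. Let $w_\tau$ equal $u^-$ before $\tau$ and $u^+$ after $\tau$. By (5.10),
$$
\int_{-R}^R|t-\tau|\,|w-w_\tau|^2dt\le CA_k .
$$
The Cauchy–Schwarz inequality on $\{|t-\tau|>\delta^2\}$ gives
$$
d_k:=\|w-w_\tau\|_{L^1}\le C\big(\sqrt{\ell A_k}+\delta^2\big).
$$
Since $|\eta_k+\tau e_k|\le d_k$, we obtain $\operatorname{dist}(\eta_k,\mathbb Re_k)\le d_k$ and $\|\tilde v\|_{L^1}\le|\eta_k|+2d_k$. With the $L^1$ estimates of Steps 1 and 2, this proves (5.4).

Finally apply an endpoint correction to $\bar z$. It changes $\|\bar z\|$, $N_R$, and $J_R$ by $O(\delta^{9/8})$. By (4.2), it changes $\Omega$ by $O(\delta^{17/8})$. So all the estimates persist. ∎

### 5.2. Sufficiency

By Lemma 2.3(iii) it is enough to prove (2.2), and we may assume $V\le\delta^2$. Take $\bar z$ and $A$ from Proposition 5.1 and put $W=V+\delta^{17/8}$. Since $\ell\delta^{1/8}\to0$, it suffices to show that
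$$
\delta\le C\sqrt{\ell W}. \tag{5.12}
$$

*Proof of Theorem 3.1.* By Lemma 4.2 and Proposition 4.3, inequality (3.3) holds on $\overline{\mathcal K}$. Using a maximizing multiplier in (5.3), we get $\|\bar z\|^2\le CW$ for small $\delta$. Using a regular multiplier in $M_G$ and the boundedness of its form, we then get $A\le CW$. Now (5.2) and (5.4) give (5.12). ∎

*Proof of Theorem 3.2*(a). By Lemma 4.1, $\psi\in M_G$. By density, $\Omega\ge0$ on $\overline{\mathcal K}$, so Proposition 4.4 applies.

An element of $\mathcal N$ whose jumps lie in the lines $\mathbb Re_k$ belongs to $\mathcal K$ and is therefore zero. Hence $\sum_k\operatorname{dist}(\eta_k,\mathbb Re_k)$ is a norm on the finite-dimensional space $\mathcal N\subset\mathcal Z^e$. For all small $R$ it follows that
$$
N_R(\bar z')\le CJ_R(\bar z')\qquad\forall\,\bar z'\in\mathcal N, \tag{5.13}
$$
with $C$ independent of $R$.

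Write $\bar z=\bar z'+\bar z''$ with $\bar z'\in\mathcal N$ and $\bar z''\perp\mathcal N$. For $C^3$ data, $\varpi(\delta)\|\bar z\|^2\le C\delta^3$. So (5.3) gives $\|\bar z''\|^2+A\le CW$. By (5.2), $N_R(\bar z'')\le C\sqrt{\ell W}$. By (5.13) and (5.4),
$$
N_R(\bar z')\le C\big(J_R(\bar z)+J_R(\bar z'')\big)\le C\sqrt{\ell W}.
$$
The first inequality in (5.4) now yields (5.12). ∎

### 5.3. Necessity and sharpness

Let $\bar z\in\mathcal Z$ have $\bar T\le0$ and small $|\bar z|_\infty$. We define a process $\mathcal T(\bar z)$ with final time $\hat T+\bar T$. Between $t_k-\xi_k$ and $t_k$, its control equals $\hat u^{k+}$ if $\xi_k>0$ and $\hat u^{k-}$ if $\xi_k<0$. Elsewhere it is the point of $U$ nearest to $\hat u+\bar u$.

This nearest point is a $C^2$ function of the tangent vector $\bar u$, and it satisfies
$$
v=\bar u+O(|\bar u|^2),\qquad\sigma v=\tfrac12q(\bar u)+O(|\bar u|^3).
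$$
Up to $O(|\bar z|_\infty^3)$, the $k$th shifted interval contributes $\frac12D^k\xi_k^2+\langle\Gamma\bar x^k_{\rm av},[y]^k\rangle$ to (5.1). For fixed $\bar z\in\mathcal K$ with $\bar T\le 0$, the process $\mathcal T(\varepsilon\bar z)$ therefore satisfies
$$
x(T)-x_1=O(\varepsilon^2),\qquad\psi(\hat T)(x(T)-x_1)=L=\tfrac12\varepsilon^2\Omega(\psi,\bar z)+o(\varepsilon^2) \tag{5.14}
$$
for all $\psi\in M_0$. For $C^3$ data the remainder is $O(\varepsilon^3)$.

*Proof of Theorem 3.3.* We first recall why $\max_{M_0}\Omega\ge0$ on $\mathcal K$. Suppose that $\Omega(\psi,\bar z)<0$ for all $\psi\in M_0$. Changing the sign of $\bar z$, we may assume $\bar T\le0$. Along a sequence $\varepsilon\to0$, the vectors $\varepsilon^{-2}(x(T)-x_1)$ in (5.14) converge to some $X$, and $\psi(\hat T)X<0$ on $M_0$.

Let $\Phi$ be the transition matrix of $f_x$. Consider the convex cone generated by $g_0=-\dot{\hat x}(\hat T)$ and the vectors $\int\Phi(\hat T,t)B(w-\hat u)\,dt$, where $w$ ranges over all controls. Its dual cone is generated by the $\psi(\hat T)$ with $\psi\in M_0$, so $-X$ is an interior point. Thus $-X=\sum_{i\ge0}\nu_i^0g_i$ with all $\nu_i^0>0$, for finitely many generators that span $\mathbb R^n$. Let $w_i$ be the control defining $g_i$, $i\ge1$.

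For $\nu$ near $\nu^0$, shorten $\mathcal T(\varepsilon\bar z)$ by $\varepsilon^2\nu_0$ and replace its control $u$ by $u+\varepsilon^2\sum_{i\ge1}\nu_i(w_i-u)$. The endpoint is continuous in $\nu$ and equals
$$
x_1+\varepsilon^2\Big(X+\sum_i\nu_ig_i+o(1)\Big)
$$
uniformly in $\nu$. By Brouwer's theorem it equals $x_1$ for some such $\nu$. Since $T<\hat T$, this contradicts minimality.

Now let $\bar z\in\mathcal K$. By Lemma 4.1,
$$
\max_{\psi\in\operatorname{co}M_0}\big(\Omega(\psi,\bar z)+\lambda(\psi)\big)\ge0
$$
for every $\lambda$ in the linear space of functionals described there. The minimax theorem gives one $\psi\in\operatorname{co}M_0$ for which this expression is nonnegative for all $\lambda$. This $\psi$ satisfies (G) and $\Omega(\psi,\bar z)\ge0$. It is nonzero by assumption, so a positive multiple of it lies in $M_G$. ∎

*Proof of Theorem 3.2*(b), (c). Let $M_0=\{\psi\}$. We first show that the vectors $\bar x(\hat T)$, $\bar z\in\mathcal Z$, fill the hyperplane $\ker\psi(\hat T)$.

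Suppose an adjoint solution $\psi'$ annihilates all these vectors. Then $\sigma'$ annihilates every $S^j(t)$, and $\sigma'(t_k)e_k=0$. For an oval, $\sigma'^j$ is thus normal to the boundary and vanishes on $\theta_j$, so it is a bounded multiple of $\sigma^j$. For a polytope, the proof of Lemma 2.3(i) gives $|\sigma'^jv^j|\le C\sigma^jv^j$ whenever $\hat u^j+v^j\in U^j$. Hence $\psi+\kappa\psi'$ satisfies the minimum condition for small $|\kappa|$. For one sign of $\kappa$ it also satisfies $H(\hat T)\le0$. By uniqueness, $\psi'$ is a multiple of $\psi$, as required.

We now use one of two families $\bar z_\varepsilon\in\mathcal Z$. Let $d_\varepsilon=x(T)-x_1$ be the endpoint error of $\mathcal T(\bar z_\varepsilon)$.

For (b), suppose that logarithmic growth holds but positivity fails. By Theorem 3.3 there is $\bar z\in\mathcal K\setminus\{0\}$ with $\Omega(\bar z)=0$ and $\bar T\le0$. Put $\bar z_\varepsilon=\varepsilon\bar z$. Then (5.14) gives $d_\varepsilon=O(\varepsilon^2)$ and $L=O(\varepsilon^3)$.

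For (c), let $\gamma$ run along a nonzero segment in $S^{k-}$ and back. Let $\bar z_\varepsilon$ have $\bar T=0$, no jumps, and $\bar u=\varepsilon\bar u^{\varepsilon'}$, where $\varepsilon'=\varepsilon^{1/4}$ in (4.3). Then $|\bar u|\le C\varepsilon^{1/2}$. On the support of $\bar u$ we have $\Delta x=\varepsilon B(t_k)\gamma^{\varepsilon'}+O(\varepsilon^{5/4})$, and elsewhere $\Delta x=O(\varepsilon^{5/4})$. The loop encloses no area, so (5.1) and (4.4) give
$$
d_\varepsilon=O(\varepsilon^{5/4}),\qquad L=O\big(\varepsilon^2/\log(1/\varepsilon)\big).
$$

In both cases $L=\psi(\hat T)d_\varepsilon$. So there is $\bar z'\in\mathcal Z$ with
$$
\bar T'=0,\qquad|\bar z'|_\infty\le C|d_\varepsilon|,\qquad|d_\varepsilon+\bar x'(\hat T)|\le C|L| .
$$
In both cases also $|\bar z_\varepsilon|_1=O(\varepsilon)$, and the control variation is $O(\varepsilon)$ within distance $O(\varepsilon)$ of $\theta$. The controls of $\mathcal T(\bar z_\varepsilon+\bar z')$ and $\mathcal T(\bar z_\varepsilon)$ differ by $O(|d_\varepsilon|)$ in $L^1$. Linearization shows that their endpoints differ by $\bar x'(\hat T)+O(\varepsilon|d_\varepsilon|)$. Hence $\mathcal T(\bar z_\varepsilon+\bar z')$ satisfies
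$$
c\varepsilon\le\delta\le C\varepsilon,\qquad V\le C\big(|L|+\varepsilon^{9/4}\big).
$$
For the first family this contradicts (2.2), which proves (b). For the second it proves (c). ∎

## 6. Applications

In this section the switching is placed at $t=0$, so the initial time is negative.

### 6.1. Short broken extremals

The following corollary addresses the question studied in [2]. It allows any number of controls and includes abnormal extremals.

**Corollary 6.1.** *Let the system be autonomous and let $U$ be an oval. Suppose that, near $t=0$, the triple $(\hat x,\hat u,\psi)$ satisfies the state equation, the adjoint equation, the minimum condition, and $H\le0$. Let $\hat u$ be continuous except for a jump at $0$ with $D^1>0$. Assume that $a$ and the columns of $B$ are linearly independent at $\hat x(0)$. Then, for all small $b>0$:*

(a) *If* (G) *holds, as it always does for $m=2$, then $\hat x|_{[-b,b]}$ is the unique time-optimal trajectory between its endpoints.*

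(b) *If* (G) *fails and the multiplier on $[-b,b]$ is unique up to a positive factor, as it always is for $m=n-1$, then $\hat x|_{[-b,b]}$ is not a strong minimum.*

*Proof.* Since $D^1>0$, the multiplier is regular on some interval $[-b_0,b_0]$. Part (b) follows from Theorem 3.3. For $m=n-1$, uniqueness follows from $\psi(0)B=0$ and $D^1>0$.

For (a), let $\bar z$ be critical on $[-b,b]$ and put $I=\int|t||\dot y|^2dt$. Linear independence and (4.7) give $|\bar T|+|y(b)|\le C\int_{-b}^b|y|$. Also
$$
|y(t)|\le|y(b)|+\sqrt{I\log(b/|t|)} .
$$
Extend $y$ by constants to $[-b_0,b_0]$. For small $b$, these inequalities and $\dot h=-\dot Py$ near $0$ yield
$$
\langle\!\langle\bar z\rangle\!\rangle\le Cb\sqrt I,\qquad\int|y|^2\le CbI .
$$
The forms on $[-b,b]$ and $[-b_0,b_0]$ differ by $O(b^2I)$. Estimate (4.9) on the fixed interval $[-b_0,b_0]$ therefore gives $\Omega\ge(c-C\sqrt b)I$. Since $\|\bar z\|^2\le CI$, Theorem 3.1 shows that some piece $\hat x|_{[-b_1,b_1]}$ is a strict strong minimum.

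Finally let $b$ be much smaller than $b_1$. Suppose another trajectory joins $\hat x(-b)$ to $\hat x(b)$ in time at most $2b$. Inserting it into the longer piece gives a competitor within uniform distance $O(b)$. This is impossible for small $b$. ∎

### 6.2. An example with two parameters

Let $U$ be the unit ball of $\mathbb R^3$, and consider
$$
\dot x_i=u_i\quad(i=1,2,3),\qquad\dot x_4=1+tu_1+\tfrac\lambda2x_2^2-\nu(x_2u_3-x_3u_2),\qquad x(-\tfrac12)=0 .
$$
Take $\hat u=(\operatorname{sign}t,0,0)$ on $[-\frac12,1]$, with target $\hat x(1)$. Let $j_0$ be the first positive zero of the Bessel function $J_0$, and put $\lambda_*=j_0^2/4\approx1.4458$.

*This extremal is a strong minimum if and only if $\nu=0$ and $\lambda\le\lambda_*$. In that case the minimum is strict.*

The adjoint solutions are constant, and $\sigma(0)=0$ forces $\psi=(0,0,0,-1)$. This multiplier is regular, with $\sigma=(-t,0,0)$ and $D^1=\psi_0=2$. On the second and third coordinate vectors, $\Lambda_1$ takes the value $2\nu$. So Theorem 3.3 excludes $\nu\ne0$.

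Let $\nu=0$. On $\mathcal K$ we have $\bar T=\xi_1=0$, and $y_2,y_3$ are Lipschitz functions vanishing at both ends. The form is
$$
\Omega=\int_{-1/2}^1\big(|t|\dot y_2^2-\lambda y_2^2+|t|\dot y_3^2\big)dt .
$$
The function $\phi(t)=J_0(j_0\sqrt{|t|})$ is Lipschitz, positive for $|t|<1$, and solves $(|t|\dot\phi)^{\cdot}+\lambda_*\phi=0$. Integration by parts gives
$$
\int_{-1/2}^1\big(|t|\dot y_2^2-\lambda_*y_2^2\big)dt=\int_{-1/2}^1|t|\,\phi^2\Big(\frac d{dt}\frac{y_2}\phi\Big)^2dt .
$$
The right side vanishes only if $y_2/\phi$ is constant, and then $y_2=0$ because $y_2(-\frac12)=0$. Thus Theorem 3.2(a) applies for all $\lambda\le\lambda_*$.

The function $y_2=\phi\,\mathbf 1_{t>0}$ defines an element of $\overline{\mathcal K}$ on which $\Omega=(\lambda_*-\lambda)\int_0^1\phi^2dt$. For $\lambda>\lambda_*$, Lemma 4.2 and Theorem 3.3 therefore exclude a minimum. For $\lambda=\lambda_*$, the same element shows that (3.3) fails, although the extremal is a strict strong minimum.

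## 7. Conclusion

The second order test for regular time-optimal bang-bang controls extends to products of polytopes and ovals. A switching in an oval factor differs from a polytope switching because tangential impulses near it have a cost that is smaller by a logarithmic factor. This accounts for the bracket condition, for the growth order $\delta^2/\log(1/\delta)$, and for the sufficiency of positivity even when coercivity fails.

Simultaneous switchings of several factors, switchings with $D^k=0$, and general convex control sets are not covered. For nonunique multipliers, we have not decided whether (3.3) can be relaxed to positivity of the maximum on $\mathcal K\setminus\{0\}$.
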